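\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Strong equilibria of strategy-proof voting rules]{Strong equilibria of strategy-proof voting rules in bounded distributive lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Savaglio and Vannucci proved that unimodal and locally strictly unimodal preferences on a bounded distributive lattice admit the same strategy-proof voting rules, and that coalitions can often manipulate those rules. We ask whether some profile of ballots, sincere or not, leaves no coalition with a deviation that strictly benefits all its members. For unimodal preferences on a finite distributive lattice, such a strong equilibrium exists under \emph{every} anonymous strategy-proof rule, and more generally under every weighted one. The result extends to infinite lattices if preferences have finitely many indifference classes, or under compactness and continuity. For locally strictly unimodal preferences, an anonymous strategy-proof rule always has a strong equilibrium only if its range is a chain. Weightedness cannot simply be omitted: a median tree that reads each ballot once and has no constants is sure to have a strong equilibrium on all finite unimodal domains if and only if it is a weighted majority rule.
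\end{abstract}

\maketitle

\section{Introduction}

Suppose that a committee uses a strategy-proof voting rule, and that some of its members find a joint misreport from which they all gain. The outcome they bring about may invite a second coalition to react, and then a third. Such a process can come to rest only at a \emph{strong equilibrium} (Aumann (1959)), that is, at a profile of ballots from which no coalition can deviate to the strict advantage of each of its members.

On a line with single peaked preferences, sincere voting is already a strong equilibrium (Moulin (1980)). Savaglio and Vannucci (2014) show that this fails in bounded distributive lattices. They study two versions of single peakedness. A preference is \emph{unimodal} if it has one top outcome and never ranks an outcome strictly below two others between which it lies. It is \emph{locally strictly unimodal} if every move towards its top is a strict improvement. The two domains have the same strategy-proof voting rules, namely the iterated medians of ballots and constants, and the same impossibility theorem on coalitional strategy-proofness holds for both. Two questions arise:

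$(i)$ \emph{when sincere voting is upset by a coalition, does the rule have some other strong equilibrium?}

$(ii)$ \emph{is the answer, once again, the same on the two domains?}

Experience with multidimensional voting suggests a negative answer to $(i)$. Under majority rule, the outcome of a strong equilibrium cannot be defeated by any majority. In Euclidean models such outcomes require very special configurations of voters (Plott (1967)), and the quota that guarantees an undefeated outcome tends to unanimity as the dimension grows (Greenberg (1979)). On unimodal domains, too, the median voter theorem fails in every discrete median space other than a tree (Vannucci (2015)).

Our results are as follows.

\begin{itemize}
\item On a finite distributive lattice, \emph{every anonymous strategy-proof rule has a strong equilibrium at every unimodal profile}. There is no bound on the dimension, and each issue may have its own quota. Voters may also carry unequal weights, provided the weights are the same on all issues. Infinite bounded distributive lattices are covered if preferences have finitely many indifference classes, or under compactness and continuity (Theorem 1).

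\item In particular, under the same hypotheses there is an outcome to which no absolute majority strictly prefers another (Corollary 1). It need not be the median of the tops.

\item On the locally strictly unimodal domain, a strategy-proof rule always has a strong equilibrium only if it is coalitionally strategy-proof. For anonymous rules this happens exactly when the range is a chain (Theorem 2). Thus strong equilibria separate the two domains.

\item Some non-anonymous strategy-proof rules lack a strong equilibrium even at a unimodal profile on a finite lattice. Majority rule among three districts of three voters is one of them. We determine exactly which read-once median trees without constants have this defect (Theorem 3).
\end{itemize}

Theorem 1 is proved in two steps. A stable roommates problem, in which voters are matched with their \emph{opponents}, yields an outcome that large coalitions cannot upset. The wishes of small coalitions are then granted one at a time, in an order that never gives a large coalition a new opportunity.

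Section 2 illustrates the unimodal domain. Section 3 contains the definitions and results, and Section 4 works through an example. Section 5 discusses earlier work. The proofs are in Appendix 1, and Appendix 2 states the matching theorem that they use.

\section{How restrictive is unimodality?}

A preference with a unique top is unimodal exactly when its upper contour sets are convex in the sense of the lattice. Three examples indicate what this allows.\medskip

\textbf{Example 1: Ranked demands on binary issues.} Let $X=\{0,1\}^{m}$. A voter has a preferred decision on each issue and ranks the issues by importance. She evaluates an outcome by the most important issue that goes against her: the less important that issue, the better. Her upper contour sets are subcubes, so her preference is unimodal. Voters may disagree both on the decisions and on their importance.\medskip

\textbf{Example 2: Complementary policies.} Let $X=[0,1]^{m}$ and $u_{i}(x)=\min_{k}u_{ik}(x_{k})$, where each $u_{ik}$ is continuous and single peaked with maximum $1$. The upper contour sets are boxes. Neither symmetry nor a common metric is assumed.\medskip

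\textbf{Example 3: Arbitrary rankings, with compromises added.} Take any profile of rankings of a finite set $A$ with $|A|\geq 2$, and identify the alternatives with the singletons of the lattice of subsets of $A$. Replace each upper contour set $U$ with $|U|\geq 2$ by the family of all subsets of $U$, and keep the top as it is. This gives a unimodal profile that agrees with the original one on the singletons. Hence every pattern of majority cycles occurs within some unimodal profile, and the results below cannot come from acyclicity.

\section{Model and results}

Let $N=\{1,\dots ,n\}$, $n\geq 2$, be the set of voters, and let $X$ be a distributive lattice with bottom $\bot $ and top $\top $. The \emph{interval} between $x$ and $y$ is $[x,y]=\{z:x\wedge y\leqslant z\leqslant x\vee y\}$. The \emph{median} is $\mu (x,y,z)=(x\wedge y)\vee (y\wedge z)\vee (x\wedge z)$, and $z\in [x,y]$ if and only if $\mu (x,y,z)=z$. A set is \emph{convex} if it includes the interval between any two of its points. Intervals are convex.

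\begin{definition}
A total preorder $\succcurlyeq $ on $X$ is \textbf{convex} if $z\in [x,y]$ implies $z\succcurlyeq x$ or $z\succcurlyeq y$; equivalently, if all its upper contour sets $\{z:z\succcurlyeq x\}$ are convex. It is \textbf{unimodal} if it is convex and has a unique best outcome, its \emph{top}. It is \textbf{locally strictly unimodal} if it has a unique top $t$ and $z\succ y$ whenever $z\in [t,y]\smallsetminus \{y\}$.
\end{definition}

The sets of all unimodal and all locally strictly unimodal profiles are $U_{X}^{N}$ and $S_{X}^{N}$. A \emph{voting rule} is a function $f:X^{N}\rightarrow X$. It is \emph{anonymous} if it is symmetric in its arguments. We write $x_{-S}$ for the ballots cast outside a coalition $S$.

\begin{definition}
Given a preference profile, $x_{N}\in X^{N}$ is a \textbf{strong equilibrium} of $f$ if there are no nonempty $S\subseteq N$ and $y_{S}\in X^{S}$ with $f(y_{S},x_{-S})\succ _{i}f(x_{N})$ for all $i\in S$. The rule is \textbf{strongly solvable} on a domain if it has a strong equilibrium at each profile of that domain. It is \textbf{coalitionally strategy-proof} on the domain if the list of tops is always a strong equilibrium.
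\end{definition}

A rule is \emph{strategy-proof} on a domain if voting for one's top is always a dominant strategy. We rely on the following characterization.\medskip

\noindent \textbf{Savaglio and Vannucci's Theorem} (2014, Theorem 1). \emph{A voting rule is strategy-proof on $U_{X}^{N}$ if and only if it is strategy-proof on $S_{X}^{N}$, if and only if there are constants $c_{S}\in X$ such that}
\begin{equation}
f(x_{N})=\bigvee_{S\subseteq N}\Big(c_{S}\wedge \bigwedge_{i\in S}x_{i}\Big)\qquad \text{for all }x_{N}\in X^{N}.  \label{poly}
\end{equation}

We call such rules simply strategy-proof. Replacing $c_{S}$ by $\bigvee_{T\subseteq S}c_{T}$ does not change the rule, so we always take $c_{S}=f(\top _{S},\bot _{-S})$.

\begin{definition}
A strategy-proof rule is \textbf{weighted} if there are numbers $w_{i}\geq 0$ such that $w(S)\leq w(T)$ implies $c_{S}\leqslant c_{T}$, where $w(S)=\sum_{i\in S}w_{i}$. It is a \textbf{weighted majority rule} if $c_{S}=\top $ when $w(S)>w(N)/2$ and $c_{S}=\bot $ otherwise.
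\end{definition}

Every anonymous strategy-proof rule is weighted, with equal weights. The next claim collects some standard facts.

\begin{claim}
(i) Finitely many nonempty convex sets that intersect pairwise have a common point.

(ii) Let $f$ be strategy-proof, fix $S$ and $x_{-S}$, and put $a=f(\bot _{S},x_{-S})$ and $b=f(\top _{S},x_{-S})$. The set of outcomes that $S$ can obtain is $[a,b]$. If all members of $S$ vote $y$, the outcome is $a\vee (y\wedge b)$, and it lies in $[y,z]$ for every $z\in [a,b]$.

(iii) The range of a strategy-proof rule is $[c_{\varnothing },c_{N}]$. Replacing a ballot $y$ by $\rho (y)=c_{\varnothing }\vee (y\wedge c_{N})$ never changes the outcome.
\end{claim}

The main theorem rests on two lemmas about a \emph{finite} lattice $X$. Call its $m$ join irreducible elements \emph{issues}, and identify each outcome with the set of issues below it. By Birkhoff's representation theorem, $X$ becomes the family of all down-sets of issues, with union and intersection as its operations.

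A \emph{ladder} is a sequence of intervals $X=C^{0}\supset C^{1}\supset \dots \supset C^{m}$, where $C^{k}=[a^{k},b^{k}]$ with $a^{k}\subseteq b^{k}$, in which each step either adds one issue to the lower end or deletes one issue from the upper end. We put $C^{m+1}=\varnothing $.

\begin{claim}
If $X$ is finite, the upper contour sets of a convex preference all belong to one ladder.
\end{claim}

Fix such a ladder $(C_{i}^{k})$ for every voter $i$, and define
\begin{equation*}
\ell _{i}(x)=\max \{k:x\in C_{i}^{k}\},\qquad P_{i}(x)=C_{i}^{\ell _{i}(x)+1}.
\end{equation*}
If $y\succ _{i}x$ then $y\in P_{i}(x)$, because the upper contour set of $y$ belongs to the ladder and omits $x$. Voters $i$ and $j$ are \emph{opposed at} $x$ if $P_{i}(x)\cap P_{j}(x)=\varnothing $. We allow $i=j$: a voter with $P_{i}(x)=\varnothing $ is opposed to everyone, herself included.

\begin{lemma}
Let $X$ be finite. For any ladders there are an outcome $x$ and a permutation $\sigma $ of $N$ such that each voter $i$ is opposed to $\sigma (i)$ at $x$.
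\end{lemma}

Suppose that $P_{i}(x)\neq \varnothing $. The step of $i$'s ladder that leads to $P_{i}(x)$ adds or deletes an issue $p$. We call that addition or deletion her \emph{request} at $x$. Every outcome in $P_{i}(x)$ complies with the request, and $x$ does not. \emph{Granting} the request means changing $x$ on $p$ alone. The result is the join of $x$ with the lower end of $P_{i}(x)$, or its meet with the upper end, so it is an outcome.

Now let $f$ be anonymous, strategy-proof and onto. By (\ref{poly}), each issue $p$ has a quota $q_{p}\in \{1,\dots ,n\}$ such that $p$ belongs to the outcome exactly when it belongs to at least $q_{p}$ ballots. Define the \emph{cost} of adding $p$ to be $q_{p}$, and the cost of deleting it to be $n+1-q_{p}$. Let $\kappa _{i}(x)$ be the cost of $i$'s request at $x$.

\begin{definition}
A nonempty coalition $S$ \textbf{threatens} $x$ if no two of its members, distinct or not, are opposed at $x$, and $\kappa _{i}(x)\leq |S|$ for all $i\in S$. An outcome is \textbf{safe} if no coalition of more than $n/2$ voters threatens it.
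\end{definition}

\begin{lemma}
Let $X$ be finite and let $f$ be anonymous, strategy-proof and onto. If $x$ is safe and $S$ threatens $x$, then granting the request of a suitable member of $S$ yields a safe outcome.
\end{lemma}

These lemmas lead to our main result.

\begin{theorem}
Let $X$ be a bounded distributive lattice and $f$ a weighted strategy-proof rule, for instance an anonymous one. Consider a profile of unimodal, or merely convex, preferences, and assume one of the following:

(a) every preference has finitely many indifference classes, as is the case when $X$ is finite;

(b) $X$ has a compact Hausdorff topology in which $\wedge $ and $\vee $ are continuous and every $\succcurlyeq _{i}$ is a closed subset of $X\times X$.

\noindent Then $f$ has a strong equilibrium, and it has one in which all voters cast the same ballot.
\end{theorem}

\begin{corollary}
Consider a unimodal profile that satisfies (a) or (b), and give the voters any positive weights. There is an outcome $x$ such that, for every $y$, the voters who strictly prefer $y$ to $x$ hold at most half of the total weight.
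\end{corollary}

\begin{remark}
For finite $X$ and equal weights, the outcome of Lemma 1 has the property in Corollary 1. The proof finds it from the ladders in time polynomial in $n$ and $m$, although $X$ may have $2^{m}$ elements. For other anonymous rules at most $m$ applications of Lemma 2 follow, but we do not claim that threatening coalitions can be found efficiently.
\end{remark}

\begin{remark}
Some assumption like (a) or (b) is needed. Let $X$ consist of the rational points $(\xi ,\eta )$ of the unit square, and let three voters have the unimodal utilities
\begin{equation*}
\min (\xi ,1-\eta ),\qquad \min (1-\xi ,\eta ),\qquad -\max (\xi ,\sqrt{2}\,\eta ).
\end{equation*}
Off the line $\xi +\eta =1$, the first two voters gain from the orthogonal projection onto it. On that line, the third voter and one of the others gain from a small move towards the irrational point where $\xi =\sqrt{2}\,\eta $. So majority rule has no strong equilibrium.
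\end{remark}

We turn to the other domain, with no restriction on the bounded distributive lattice $X$.

\begin{lemma}
At a locally strictly unimodal profile with tops $t_{N}$, every strong equilibrium of a strategy-proof rule $f$ has the outcome $f(t_{N})$.
\end{lemma}

\begin{theorem}
For a strategy-proof rule $f$ on a bounded distributive lattice $X$, the following are equivalent:

(i) $f$ is strongly solvable on $S_{X}^{N}$;

(ii) $f$ is coalitionally strategy-proof on $S_{X}^{N}$;

(iii) $f$ is coalitionally strategy-proof on $U_{X}^{N}$.

\noindent If $f$ is anonymous, they are also equivalent to:

(iv) the range of $f$ is a chain.
\end{theorem}

Consequently, if $X$ is finite and not a chain, \emph{all} the onto anonymous strategy-proof rules are strongly solvable on $U_{X}^{N}$, and \emph{none} of them is strongly solvable on $S_{X}^{N}$.

Finally, we consider rules that are not weighted. A coalition is \emph{decisive} if it obtains any outcome for which its members vote unanimously, whatever the others do. A \emph{read-once median tree} is a rooted tree whose leaves are the voters, each occurring once, and whose internal nodes have three children each. It defines a strategy-proof rule on any bounded distributive lattice: each internal node takes the median of the values of its children, and the outcome is read at the root.

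\begin{theorem}
(i) Let $X=\{-3,\dots ,3\}^{3}$, ordered componentwise. If a voting rule has four decisive coalitions such that no voter belongs to more than two of them, then it is not strongly solvable on $U_{X}^{N}$.

(ii) For a read-once median tree the following are equivalent: its rule is strongly solvable on $U_{X}^{N}$ for every finite distributive lattice $X$; no node has two internal children; its rule is, on every $X$, a weighted majority rule.
\end{theorem}

\section{A simple example: five voters and the Boolean square}

Let $X=\{0,x,y,1\}$ with $0=(0,0)$, $x=(1,0)$, $y=(0,1)$ and $1=(1,1)$. Savaglio and Vannucci (2014, Section 4) use the following unimodal profile to show that majority rule can be manipulated:
\begin{equation*}
1,2:\ x\succ 1\succ 0\sim y,\qquad 3,4:\ y\succ 1\succ 0\sim x,\qquad 5:\ 0\succ x\succ y\sim 1.
\end{equation*}
The sincere outcome is $0$, and the first four voters gain by imposing $1$ instead. The story does not end there, since $\{1,2,5\}$ prefers $x$ to $1$, and also to $y$. At $x$ we have
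\begin{equation*}
P_{1}(x)=P_{2}(x)=\varnothing ,\qquad P_{3}(x)=P_{4}(x)=\{y,1\},\qquad P_{5}(x)=\{0\}.
\end{equation*}
Three voters wish to leave $x$, but they cannot agree on a destination. The permutation of Lemma 1 can be taken to exchange $3$ with $5$ and $4$ with $1$. A unanimous vote for $x$ is therefore a strong equilibrium, and $x$ is the only equilibrium outcome, although it is not the median of the tops.

Suppose next that the quota of the first issue is raised to five. Then $x$ is still safe, but voter $5$ threatens it alone. Granting her request gives $0$. There, voters $1$ and $2$ have a request of cost five, voters $3$ and $4$ have one of cost three, and voter $5$ has none. No threat remains.

Finally, return to majority rule and break the ties so as to make the profile locally strictly unimodal:
\begin{equation*}
1,2:\ x\succ 1\succ 0\succ y,\qquad 3,4:\ y\succ 1\succ 0\succ x,\qquad 5:\ 0\succ x\succ y\succ 1.
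\end{equation*}
Voters $3$ and $4$ now value a concession on their minor issue even while they lose on the major one. They join voter $5$ in replacing $x$ by $0$, and no strong equilibrium is left.

\section{Related literature and concluding remarks}

The model and the representation (\ref{poly}) are due to Savaglio and Vannucci (2014). Their Theorem 3 excludes anonymous coalitionally strategy-proof rules on lattices with two atoms, under local sovereignty and neutrality conditions. The equivalence of (ii), (iii) and (iv) in our Theorem 2 sharpens that conclusion; the sufficiency of (iv) is essentially due to Moulin (1980). Related negative results appear in Barber\`{a}, Sonnenschein and Zhou (1991), Nehring and Puppe (2007) and Vannucci (2016). All of them concern sincere voting. The idea of turning to strong equilibria when sincere voting is unstable goes back to Peleg (1978). He also requires an equilibrium that reproduces the sincere outcome, which Section 4 shows to be impossible here.

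Corollary 1 belongs to the line of work that begins with Black (1948) for chains and Demange (1982) for trees. On median graphs, Bandelt and Barth\'{e}lemy (1984) identify medians with \emph{local} Condorcet winners. Buechel (2014) proves that, under single peakedness on a median space, a Condorcet winner must be the median \emph{if it exists}; Lemma 3 is a version of this for arbitrary strategy-proof rules. The closest work on unimodal domains is Vannucci (2015), according to which the median voter theorem on a discrete median space requires a tree. Corollary 1 shows that an undefeated outcome nevertheless exists on every finite distributive lattice. Here defeat means defeat by an absolute majority, as in Greenberg (1979), so indifferent voters do not support a change. For convex preferences in a $d$-dimensional Euclidean space, Greenberg's theorem requires a quota above $nd/(d+1)$. Cr\`{e}s and Tvede (2025) obtain majority equilibria in all dimensions by giving up ordered preferences. Our preferences are total preorders, and Theorem 1 also covers rules under which minorities can move the outcome.

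The pairing in Lemma 1 is an ordinal counterpart of Plott's (1967) symmetry condition, and we obtain it from the theorem of Tan (1991). Auxiliary vertices of the sort used in its proof are a familiar device in matching theory (see Cechl\'{a}rov\'{a} and Fleiner (2005)). The exchange at the end of the proof of Lemma 2 is the crown argument for vertex covers (Chor, Fellows and Juedes (2004)). The four coalitions in Theorem 3 are a case of the trades by which Taylor and Zwicker (1992) characterize weighted voting.

We have not characterized all the strategy-proof rules that are strongly solvable on unimodal domains. In particular, Theorem 1 does not cover weights that vary from issue to issue.

\section{Appendix 1: Proofs}

\begin{proof}[Proof of Claim 1]
(i) Given three sets, choose a point in each pairwise intersection. The median of these points lies between any two of them, hence in all three sets. Given more sets, replace two of them by their intersection and use induction.

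(ii) Since $f$ is isotone, $S$ can only obtain outcomes in $[a,b]$. Let all members of $S$ vote $y$. The terms of (\ref{poly}) indexed by coalitions disjoint from $S$ have join $a$. The remaining terms have join $y\wedge d$, where $d$ does not depend on $y$ and $a\vee d=b$. So the outcome is $a\vee (y\wedge d)=a\vee (y\wedge b)$, which equals $y$ when $y\in [a,b]$. For $z\in [a,b]$ we have $y\wedge z\leqslant a\vee (y\wedge b)\leqslant z\vee y$.

(iii) The range is given by (ii) with $S=N$. The map $\rho $ preserves $\wedge $ and $\vee $ and fixes the range, which contains every $c_{S}$. Hence $f(x_{N})=\rho (f(x_{N}))=f(\rho (x_{1}),\dots ,\rho (x_{n}))$. The assertion follows because $\rho \circ \rho =\rho $.
\end{proof}

\begin{proof}[Proof of Claim 2]
A nonempty convex subset of a finite lattice is the interval between its meet and its join. The upper contour sets therefore form a decreasing sequence of intervals that starts with $X$. If the last one is not a singleton, append one of its points. To pass from a term $[a,b]$ to the next term $[a',b']$, add the issues of $a'\smallsetminus a$ one at a time, always choosing a minimal remaining one. Then delete those of $b\smallsetminus b'$, always choosing a maximal remaining one. Both ends stay down-sets. The number of issues on which they differ falls from $m$ to $0$ in unit steps.
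\end{proof}

\begin{proof}[Proof of Lemma 1]
Form a graph with vertices $v_{ik}$ and $d_{ik}$, for $i\in N$ and $1\leq k\leq m$. For every voter $i$ it contains the path
\begin{equation*}
v_{i1},\ d_{i1},\ v_{i2},\ d_{i2},\ \dots ,\ v_{im},\ d_{im}.
\end{equation*}
It also contains a \emph{conflict edge} $v_{ik}v_{jl}$ whenever $C_{i}^{k}\cap C_{j}^{l}=\varnothing $, which forces $i\neq j$. Every vertex ranks first the edge to its predecessor on its path, if there is one, and last the edge to its successor, if there is one. Conflict edges are ranked in between, in any order. Take a stable half-matching (Appendix 2).

An edge from a vertex $u$ to its successor is ranked last by $u$ and first by the successor. By stability, either the total weight at $u$ is $1$ or this edge has weight $1$. In both cases the total weight at $u$ is $1$.

Let $\Gamma _{ik}$ be the total weight of the conflict edges at $v_{i1},\dots ,v_{ik}$, with $\Gamma _{i0}=0$. By induction along the path, the edge $v_{ik}d_{ik}$ has weight $1-\Gamma _{ik}$ and, for $k<m$, the edge $d_{ik}v_{i,k+1}$ has weight $\Gamma _{ik}$. Hence $\Gamma _{ik}\leq 1$, and the edges at $v_{ik}$ other than its last one have total weight $\Gamma _{ik}$. Stability now gives:
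\begin{equation}
\text{every conflict edge has an end }v_{ik}\text{ with }\Gamma _{ik}=1.  \label{dom}
\end{equation}

Let $k_{i}$ be the largest $k\in \{0,\dots ,m\}$ with $\Gamma _{ik}<1$. By (\ref{dom}), the sets $C_{i}^{k_{i}}$ intersect pairwise. By Claim 1(i) they have a common point $x$; explicitly, the join of their lower ends is one. Then $P_{i}(x)\subseteq C_{i}^{k_{i}+1}$ for all $i$.

For $i\neq j$, let $M_{ij}$ be the total weight of the conflict edges between the paths of $i$ and $j$, and let $M_{ii}=1-\Gamma _{im}$. The matrix $M$ is doubly stochastic. If a conflict edge $v_{ik}v_{jl}$ has positive weight, then $\Gamma _{i,k-1}<1$, so $k\leq k_{i}+1$ and $P_{i}(x)\subseteq C_{i}^{k}$. Likewise $P_{j}(x)\subseteq C_{j}^{l}$, so $i$ and $j$ are opposed at $x$. If $M_{ii}>0$, then $k_{i}=m$ and $P_{i}(x)=\varnothing $. Thus $M_{ij}>0$ always implies that $i$ and $j$ are opposed at $x$. By the Birkhoff--von Neumann theorem, some permutation $\sigma $ has $M_{i\sigma (i)}>0$ for all $i$.
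\end{proof}

\begin{proof}[Proof of Lemma 2]
Put $s=|S|$. Since $x$ is safe, $s\leq n/2$.

\emph{Step 1: the effect of granting a request.} Let $y$ result from granting the request of some $i\in S$, so that $x$ and $y$ differ on one issue. Say that $j$ is \emph{hurt} if $\ell _{j}(y)<\ell _{j}(x)$. We need two facts.

\begin{enumerate}
\item[(A)] If $j$ is hurt, then $P_{i}(x)\cap P_{j}(y)=\varnothing $ and $\kappa _{j}(y)\geq n+1-s$. Moreover $j$ is opposed to $i$ at $x$, so $j\notin S$.

\item[(B)] If $j$ is not hurt, then $P_{j}(y)\subseteq P_{j}(x)$. If in addition $P_{j}(y)\neq \varnothing $, then $\kappa _{j}(x)\leq \max \{s,\kappa _{j}(y)\}$.
\end{enumerate}

For (A), note that $x\in P_{j}(y)$. So $x$ complies with $j$'s request at $y$, which must therefore be the reverse of the request just granted. No outcome complies with both requests, and their costs add up to $n+1$. The last assertion follows from $P_{j}(x)\subseteq P_{j}(y)$.

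In (B) the inclusion is clear. If $\ell _{j}(y)=\ell _{j}(x)$, then $j$ has the same request at both outcomes. If $\ell _{j}(y)>\ell _{j}(x)$, then $y\in P_{j}(x)$. In that case $j$'s request at $x$ is the one just granted, whose cost is at most $s$.

By (B), a coalition of more than $n/2$ voters that threatens $y$ and has no hurt member also threatens $x$. Since $x$ is safe,
\begin{equation}
\text{every coalition of more than }n/2\text{ voters that threatens }y\text{ has a hurt member.}  \label{hurt}
\end{equation}
If some member of $S$ has no opponent at $x$, then granting her request hurts nobody, by (A), and we are done. Assume from now on that every member of $S$ has an opponent.

\emph{Step 2: the choice of the request.} For $A\subseteq S$, let $O(A)\subseteq N\smallsetminus S$ be the set of voters opposed at $x$ to some member of $A$. An \emph{assignment} for $A$ is an injection $\pi :A\rightarrow O(A)$ that sends each voter to one of her opponents. There is a nonempty $A\subseteq S$ that has an assignment and satisfies
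\begin{equation}
A=S\qquad \text{or}\qquad |O(A)|=|A|.  \label{hall}
\end{equation}
Indeed, if $S$ has no assignment, Hall's theorem gives a minimal $A'\subseteq S$ with $|O(A')|<|A'|$. It has at least two members. Remove one of them to obtain $A$. By minimality and Hall's theorem, $A$ has an assignment, and $|A|\leq |O(A)|\leq |O(A')|\leq |A|$.

For $h\in A$ and $j\in N$, define
\begin{equation*}
r(h,j)=\min \{k:P_{h}(x)\cap C_{j}^{k}=\varnothing \}.
\end{equation*}
Then $h$ and $j$ are opposed at $x$ exactly when $r(h,j)\leq \ell _{j}(x)+1$. Choose an assignment $\pi $ for $A$ that minimizes $\sum_{h\in A}r(h,\pi (h))$. We claim that some $i\in A$ satisfies
\begin{equation}
r(h,\pi (h))\leq r(i,\pi (h))\qquad \text{for all }h\in A.  \label{choice}
\end{equation}
Otherwise, each $i\in A$ has some $g(i)\in A$ with $r(i,\pi (g(i)))<r(g(i),\pi (g(i)))$. In particular, $\pi (g(i))$ is an opponent of $i$. The map $g$ has a cycle. Assigning $\pi (g(i))$ to each $i$ on that cycle, and keeping $\pi $ elsewhere, gives an assignment with a smaller sum. This proves the claim.

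Fix $i$ as in (\ref{choice}), and let $y$ result from granting her request.

\emph{Step 3: the assigned pairs remain opposed at $y$.} Let $h\in A$ and $j=\pi (h)$. If $j$ is not hurt, then $r(h,j)\leq \ell _{j}(x)+1\leq \ell _{j}(y)+1$. If $j$ is hurt, then (\ref{choice}) and (A) give $r(h,j)\leq r(i,j)\leq \ell _{j}(y)+1$. In both cases $P_{h}(x)\cap P_{j}(y)=\varnothing $. Since $h\in S$ is not hurt, $P_{h}(y)\subseteq P_{h}(x)$. So $h$ and $j$ are opposed at $y$.

\emph{Step 4: $y$ is safe.} Suppose that $T$ threatens $y$ and $|T|>n/2$. Put $B=\pi (A)$. By Step 3, $T$ contains at most one voter from each of the $|A|$ disjoint pairs $\{h,\pi (h)\}$. Therefore
\begin{equation}
|T\cap (A\cup B)|\leq |A|\qquad \text{and}\qquad |T|\leq n-|A|.  \label{count}
\end{equation}
By (\ref{hurt}) and (A), $|T|\geq n+1-s$. So $A\neq S$, and (\ref{hall}) gives $B=O(A)$.

Let $R=T\smallsetminus (A\cup B)$ and $T'=A\cup R$. By (\ref{count}), $|T'|\geq |T|>n/2\geq s$. By (A), every hurt voter belongs to $O(A)=B$, so (B) applies to all members of $R$. Hence no two of them are opposed at $x$, and their requests at $x$ cost at most $|T|$. No two members of $A\subseteq S$ are opposed at $x$, and their requests cost at most $s$. Finally, no member of $R$ is opposed to a member of $A$, because $R\cap O(A)=\varnothing $. Thus $T'$ threatens $x$, which contradicts the safety of $x$.
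\end{proof}

\begin{proof}[Proof of Theorem 1]
The restriction of a convex preference to a sublattice is convex. We use this fact repeatedly.

\emph{Step 1: $X$ is finite and $f$ is anonymous.} By Claim 1(iii) we may replace $X$ by the range of $f$, and so assume that $f$ is onto. Choose ladders by Claim 2, and take $x$ and $\sigma $ from Lemma 1. A coalition $T$ that threatens $x$ is disjoint from $\sigma (T)$, so $|T|\leq n/2$. Thus $x$ is safe.

Apply Lemma 2 as long as the current outcome is threatened. Each request granted costs at most $n/2$, so its reverse costs more than $n/2$ and is never granted. Each issue therefore changes at most once, and we reach an outcome $x^{\ast }$ that no coalition threatens.

Let everybody vote $x^{\ast }$, so that the outcome is $x^{\ast }$. Suppose that $S$ can obtain an outcome $y$ which all its members strictly prefer. Then $y\in P_{i}(x^{\ast })$ for all $i\in S$. So no two members are opposed, and $y$ complies with all their requests. If $i$ requests the addition of $p$, then only ballots from $S$ can contain $p$, whence $|S|\geq q_{p}$. If she requests its deletion, then all ballots outside $S$ contain $p$, whence $n-|S|<q_{p}$. In both cases $\kappa _{i}(x^{\ast })\leq |S|$. Thus $S$ threatens $x^{\ast }$, a contradiction.

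\emph{Step 2: $X$ is finite and $f$ is weighted.} The condition on the weights says that $w(S)>w(T)$ whenever $c_{S}\nleqslant c_{T}$. These are finitely many strict inequalities, so after a perturbation and a rescaling the weights are positive integers.

Replace voter $i$ by $w_{i}$ copies with the same preference. Let $f'$ be the anonymous rule for the copies in which a coalition of size $k$ has the constant $c_{k}'=\bigvee \{c_{T}:w(T)\leq k\}$. Then $c_{k}'$ is isotone in $k$, and $c_{w(S)}'=c_{S}$. By (\ref{poly}), $f'$ agrees with $f$ whenever the copies of each voter vote alike. Step 1 gives a unanimous strong equilibrium of $f'$. The same ballot gives one of $f$, since a profitable deviation by $S$ could be imitated by the copies of its members.

\emph{Step 3: arbitrary $X$.} Let $g_{S}(y,x)$ be the outcome when the members of $S$ vote $y$ and all others vote $x$. For nonempty $S$ and $y\in X$, put
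\begin{equation*}
K(S,y)=\{x\in X:f(x,\dots ,x)\succcurlyeq _{i}g_{S}(y,x)\text{ for some }i\in S\}.
\end{equation*}
By Claim 1(ii), a coalition loses nothing by voting unanimously. So $(x,\dots ,x)$ is a strong equilibrium exactly when $x$ lies in all the sets $K(S,y)$.

Let $Y\subseteq X$ be finite. Together with $\bot $, $\top $ and the constants $c_{S}$, it generates a sublattice, which is finite by distributivity. The rule $f$ restricts to a weighted rule on that sublattice. By Step 2,
\begin{equation}
\bigcap \{K(S,y):\varnothing \neq S\subseteq N,\ y\in Y\}\neq \varnothing .  \label{fip}
\end{equation}

Under (b), the sets $K(S,y)$ are closed, and compactness completes the proof.

Under (a), there are only finitely many nonempty intersections $C$ of upper contour sets of the voters. Let $Y$ contain a point $y_{C}$ of each, and take $x$ in the intersection (\ref{fip}). Suppose that $S$ can move from $(x,\dots ,x)$ to an outcome $z$ which all its members strictly prefer. Let $C=\{u:u\succcurlyeq _{i}z\text{ for all }i\in S\}$. By Claim 1(ii) and convexity, $g_{S}(y_{C},x)\in [y_{C},z]\subseteq C$. This contradicts $x\in K(S,y_{C})$.
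\end{proof}

\begin{proof}[Proof of Corollary 1]
Under the weighted majority rule, every coalition with more than half of the total weight is decisive. Take the outcome of a strong equilibrium of that rule.
\end{proof}

Reversing the order of $X$ leaves the intervals unchanged, and hence also the two domains and the class of strategy-proof rules. The next two proofs use this duality.

\begin{proof}[Proof of Lemma 3]
Let $x_{N}$ be a strong equilibrium with outcome $x$, and suppose that $f(t_{N})\nleqslant x$. Then $d=c_{S}\wedge \bigwedge_{i\in S}t_{i}\nleqslant x$ for some $S$, and $S\neq \varnothing $ because $c_{\varnothing }\leqslant x$. For each $i\in S$, the outcome $y=x\vee d$ lies in $[t_{i},x]\smallsetminus \{x\}$, so $y\succ _{i}x$. Moreover,
\begin{equation*}
f(\bot _{S},x_{-S})\leqslant x\leqslant y\leqslant x\vee c_{S}\leqslant f(\top _{S},x_{-S}).
\end{equation*}
By Claim 1(ii), $S$ can obtain $y$, a contradiction. Hence $f(t_{N})\leqslant x$, and dually $x\leqslant f(t_{N})$.
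\end{proof}

\begin{proof}[Proof of Theorem 2]
We first recall an observation that underlies Lemma 1 of Savaglio and Vannucci (2014). In either domain,
\begin{equation}
\text{some preference with top }t\text{ has }y\succ z\quad \Longleftrightarrow \quad z\notin [t,y].  \label{rich}
\end{equation}
If $z\in [t,y]$, both definitions give $z\succcurlyeq y$. Suppose that $z\notin [t,y]$. A suitable unimodal preference has the successive indifference classes $\{t\}$, $[t,y]\smallsetminus \{t\}$ (if nonempty) and $X\smallsetminus [t,y]$. For the other domain, note that the relation $u\in [t,v]$ is a partial order with least element $t$, in which $[t,y]$ is a down-set. A linear extension that lists $[t,y]$ first, read from best to worst, is a suitable preference.

By (\ref{rich}), each of (ii) and (iii) fails exactly when the following holds:

\begin{enumerate}
\item[(M)] there are ballots $t_{N}$ with outcome $z$, a nonempty coalition $S$, and an outcome $y$ that $S$ can obtain against $t_{-S}$, such that $z\notin [t_{i},y]$ for all $i\in S$.
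\end{enumerate}

So (ii) and (iii) are equivalent, and (ii) clearly implies (i).

$(i)\Rightarrow (ii)$. Assume (M), and let $T=\{i:z\notin [t_{i},y]\}\supseteq S$. By (\ref{rich}), there is a profile in $S_{X}^{N}$ with tops $t_{N}$ at which all members of $T$ strictly prefer $y$ to $z$. Let $x_{N}$ be a strong equilibrium at that profile. Its outcome is $z$, by Lemma 3. By isotonicity and (\ref{poly}),
\begin{equation*}
y\leqslant f(\top _{T},t_{-T})\leqslant c_{T}\vee \bigvee_{i\notin T}t_{i}.
\end{equation*}
For $i\notin T$ we have $y\wedge t_{i}\leqslant z$. Taking the meet with $y$ therefore gives $y\leqslant c_{T}\vee z\leqslant f(\top _{T},x_{-T})$. Dually, $f(\bot _{T},x_{-T})\leqslant y$. So $T$ can obtain $y$ against $x_{-T}$, a contradiction.

$(iv)\Rightarrow (ii)$. Suppose that the range is a chain and (M) holds. Then $y\neq z$, and by duality we may assume $z<y$. For $i\in S$, the condition $z\notin [t_{i},y]$ means that $t_{i}\wedge y\nleqslant z$. Since $t_{i}\wedge y\leqslant \rho (t_{i})$ and $\rho (t_{i})$ lies in the range, $\rho (t_{i})>z$. Let $u$ be the least of $y$ and the elements $\rho (t_{i})$, $i\in S$. Then $z<u\leqslant y$. By Claim 1(ii), $S$ obtains $u$ by voting $u$ against $t_{-S}$. By isotonicity and Claim 1(iii), that outcome is at most $f(t_{N})=z$, a contradiction.

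$(ii)\Rightarrow (iv)$ for anonymous $f$. Suppose that the range has two incomparable elements. Together with the constants $c_{S}$ they generate a finite sublattice $F$, on which $f$ restricts to an onto anonymous rule. Since $F$ is not a chain, it has two incomparable issues $p$ and $p'$. Let $a$ be the set of its issues that lie strictly below $p$ or $p'$. Then $Q=\{a,\ a\cup \{p\},\ a\cup \{p'\},\ a\cup \{p,p'\}\}$ is a subset of $F$.

One of the two decisions on $p$ is adopted exactly when at least $s=\min \{q_{p},n+1-q_{p}\}$ ballots support it. Define $s'$ and a decision on $p'$ in the same way. Let $z\in Q$ take these two decisions, and let $y\in Q$ take the opposite ones. Since $1\leq s,s'\leq (n+1)/2<n$, there are coalitions $A$ and $A'$ of sizes $s$ and $s'$ with
\begin{equation*}
|A\cap A'|=\max \{0,s+s'-n\}<\min \{s,s'\}.
\end{equation*}
Let $t_{i}\in Q$ agree with $z$ on $p$ exactly when $i\in A$, and on $p'$ exactly when $i\in A'$. Then $f(t_{N})=z$. The nonempty coalition $S=N\smallsetminus (A\cap A')$ obtains $y$ by voting for it. For $i\in S$, the ballot $t_{i}$ agrees with $y$ on $p$ or on $p'$, so $z\notin [t_{i},y]$. Thus (M) holds.
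\end{proof}

\begin{proof}[Proof of Theorem 3]
(i) Index the four coalitions by the four vectors $\varepsilon \in \{-1,1\}^{3}$ with $\varepsilon _{1}\varepsilon _{2}\varepsilon _{3}=1$. For each voter, choose two distinct indices that include those of all her coalitions. The two vectors agree in exactly one coordinate $k$. Give her the top $3\varepsilon _{k}e_{k}$, where $\varepsilon _{k}$ is their common entry and $e_{k}$ is the $k$-th unit vector. Let her rank outcomes by their distance from that top in the maximum norm. Her upper contour sets are boxes, so her preference is unimodal. Every member of coalition $\varepsilon $ has one of the tops $3\varepsilon _{1}e_{1}$, $3\varepsilon _{2}e_{2}$, $3\varepsilon _{3}e_{3}$.

It suffices to find, for each $x\in X$, an index $\varepsilon $ and a point $y\in X$ that is strictly closer than $x$ to all three of those tops. This statement is invariant under permutations of the coordinates and under changes of two signs. So we may assume $x_{1}\geq x_{2}\geq |x_{3}|$. Take $\varepsilon =(-1,-1,1)$ and
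\begin{equation*}
y=(x_{1}-1,\ x_{2}-1,\ \min \{x_{3}+1,3\}).
\end{equation*}
The distance from $(-3,0,0)$ falls from $3+x_{1}$ to $2+x_{1}$. The distance from $(0,-3,0)$ falls from $3+x_{2}$ to $2+x_{2}$. The distance of $x$ from $(0,0,3)$ is $D=\max \{x_{1},x_{2},3-x_{3}\}$, and $D\geq 2$ because $x_{1}+(3-x_{3})\geq 3$. The distance of $y$ from that point is at most $\max \{D-1,1\}=D-1$.

(ii) Suppose that no node has two internal children. We show by induction that the tree defines a weighted majority rule with integer weights of odd total. A single leaf gets weight $1$. Otherwise the children of the root are two leaves and a subtree, whose weights have an odd total $W$. Give each of the two leaves weight $W$. A coalition then has more than half of the total $3W$ exactly when it contains both leaves, or one leaf and a weighted majority of the subtree. So the tree and the weighted majority rule have the same constants $c_{S}$, and they coincide by (\ref{poly}).

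A weighted majority rule is strongly solvable on every finite unimodal domain, by Theorem 1.

Finally, suppose that some node has two internal children. Let $A_{1},A_{2},A_{3}$ and $B_{1},B_{2},B_{3}$ be the sets of leaves under their respective children, and let $C$ be the set of leaves under the third child of the node. Since $\mu (y,y,z)=y$, the coalitions
\begin{equation*}
A_{1}\cup A_{2}\cup B_{1}\cup B_{2},\qquad A_{2}\cup A_{3}\cup B_{2}\cup B_{3},\qquad A_{1}\cup A_{3}\cup C,\qquad B_{1}\cup B_{3}\cup C
\end{equation*}
are decisive for the value at that node, and no voter belongs to more than two of them. Both properties pass to the parent of the node if we add all the leaves under one sibling to the first two coalitions, and all the leaves under the other sibling to the last two. On reaching the root, we apply part (i).
\end{proof}

\section{Appendix 2: Stable half-matchings}

Consider a finite simple graph with edge set $E$, in which every vertex ranks its incident edges by a linear order. A \emph{half-matching} is a weight function $E\rightarrow \{0,\frac{1}{2},1\}$ whose total at each vertex is at most $1$. It is \emph{stable} if every edge $e$ has an end $v$ such that the edges which $v$ ranks at least as high as $e$ have total weight $1$.\medskip

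\noindent \textbf{Tan's Theorem} (Tan (1991)). \emph{Every such graph has a stable half-matching, and one can be found in polynomial time.}\medskip

Tan states the result in terms of stable partitions of a roommates problem. Giving weight $1$ to the pairs of such a partition and weight $\frac{1}{2}$ to the edges of its longer cycles yields the form above. See Aharoni and Fleiner (2003) for this formulation and for a proof of existence from Scarf's lemma.

\end{document}
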